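# 系数正则化在线分类的临界步长与最优速率

Claude

*Autonomous unpublished manuscript*

**摘要：** 本文刻画了系数正则化在线分类算法在哪些凸损失下无需有界性假设即可收敛，并对其余损失估计了临界步长。对任意可容许损失，给出了收敛速率及相应的极小极大下界。对铰链损失，证明了步长不超过1的单次运行不能超越学习指数 β/(β+1)，而在多次运行之间进行选择可以达到最优指数 min{β,1/2}。

**关键词：** 分类算法；在线学习；临界步长；极小极大速率

# Critical Step Sizes and Optimal Rates for Coefficient Regularized Online Classification

**Abstract:** Tian and Sheng proved that coefficient regularized online classification converges when the learning sequence is uniformly bounded. We determine exactly the convex losses for which this hypothesis can be dropped. For the other losses we bound the critical step size from both sides. For every admissible loss we prove a convergence rate, together with a lower bound for all estimators that matches it up to a constant and an arbitrarily small dilation of the regularization parameter. For the hinge loss, under their approximation condition with exponent $\beta$, the best learning exponent known to us is $\beta/(\beta+1)$. We show that a single run with steps at most one cannot exceed it, although the minimax exponent is $\min\{\beta,1/2\}$. A parameter-free, exponential-time selection among runs attains the minimax rate, including its logarithmic factors.

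**Key words:** classification algorithm; online learning; critical step size; minimax rate

## 0 Introduction

Support vector machines and related methods construct a classifier by minimizing a convex loss plus a penalty. For large samples it is natural to carry out the minimization online, one example at a time. One then needs to know which step sizes are safe, how fast the iterates converge, and how well they classify.

Let $X$ be a compact metric space and $Y=\{1,-1\}$. Let $z_t=(x_t,y_t)$ be independent examples from a distribution $\rho$ on $Z=X\times Y$. The misclassification error of $g:X\to Y$ is $R(g)=\rho\{g(x)\ne y\}$. It is minimized by $f_c=\operatorname{sgn}f_\rho$, where $f_\rho(x)=E(y\mid x)$ and $\operatorname{sgn}0=1$, and
$$R(g)-R(f_c)=\int_{\{g\neq f_c\}}|f_\rho|\,d\rho_X .$$

Fix a Mercer kernel $K$ and centres $\bar x_1,\dots,\bar x_m$ independently of the sample. Put $\Phi(x)=(K(x,\bar x_j))_{j\le m}$ and $f_\alpha(x)=(\alpha,\Phi(x))$. We assume $\|\Phi(x)\|\le1$ in the Euclidean norm. This is only a normalization: dividing $K$ by $\kappa=\sup\|\Phi\|$ replaces $(\lambda,\eta_t)$ below by $(\lambda/\kappa^2,\kappa^2\eta_t)$.

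A *problem* is a choice of $X$, $K$, $m$, the centres and $\rho$. All our lower bounds use the linear kernel on the unit ball of $\mathbb R^m$, with the standard basis as centres, so that $\Phi(x)=x$.

For a convex loss $\phi$ with left derivative $\phi'$ and for $\lambda>0$, let
$$\alpha_\lambda=\arg\min_{\alpha\in\mathbb R^m}F(\alpha),\qquad F(\alpha)=\int_Z\phi(yf_\alpha(x))\,d\rho+\frac\lambda2\|\alpha\|^2 .$$
The online algorithm is
$$\alpha_1=0,\qquad \alpha_{t+1}=\alpha_t-\eta_tG_t,\qquad G_t=\phi'(y_tf_{\alpha_t}(x_t))\,y_t\Phi(x_t)+\lambda\alpha_t .\tag{0.1}$$

Following Ying and Zhou [2], Tian and Sheng [1, Theorem 1] proved that $E\|\alpha_{T+1}-\alpha_\lambda\|\to0$ if $\{\alpha_t\}$ is uniformly bounded and
$$\eta_t>0,\qquad \eta_t\to0,\qquad \sum_t\eta_t=\infty .\tag{0.2}$$
They obtained boundedness and rates [1, Theorems 3 and 4] from a local Lipschitz condition on $\phi'$. Their constants depend on $\phi'$ over an interval of length of order $1/\lambda$. For the hinge loss they assumed
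$$D_1(s):=\inf_\alpha\big\{\|f_\alpha-f_c\|_{L^1_{\rho_X}}+s\|\alpha\|^2\big\}\le As^\beta\qquad(s>0),\tag{0.3}$$
and derived the learning rate $O(T^{\epsilon-\beta/(2\beta+2)})$ [1, Corollary 3].

Losses of moderate growth are now well understood. Rakhlin, Shamir and Sridharan [3] gave the mean square rate $O(1/(\lambda^2T))$ for gradients with bounded second moments. Lei and Zhou [4] characterized convergence for smooth losses. Asi and Duchi [5] treated faster growth by changing the update.

For the hinge loss, Lin and Zhou [6] reached $O(T^{-\beta/(\beta+1)}\log T)$ with $\lambda=0$. This exponent is also the capacity independent exponent of the batch machine [7]. Both results need only a consequence of (0.3). Recent sharp results on the last iterate [8, 9] concern logarithmic factors. We know of no capacity independent exponent above $\beta/(\beta+1)$ under (0.3).

The present paper sharpens the convergence theorem, the convergence rate and the learning rate of [1]. Several ingredients come from earlier work:

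- The radius $\lambda^{-1/2}$ is familiar from Pegasos [10].
- Divergence of moments along one rare path is the mechanism of Hutzenthaler, Jentzen and Kloeden [11].
- Section 5 combines the perceptron bound (see [12]), the enumeration of mistake patterns of Ben-David, Pál and Shalev-Shwartz [13], and chaining with priors as in Audibert and Bousquet [14]. Rates with an elbow at $T^{-1/2}$ are classical under entropy assumptions [15].
- The minimax lower bounds use the methods of Assouad and Fano [16].

## 1 Results

**Definition 1.** A loss $\phi:\mathbb R\to\mathbb R_+$ is *admissible* if it is convex and differentiable at $0$ with $\phi'(0)<0$. For such a loss put
$$c_\phi=\sup_u\{-u\phi'(u)\},\qquad h(r)=\frac{\max\{\phi'(r),-\phi'(-r)\}}r\quad(r>0),$$
and let $H(r)=\sup_{1\le s\le r}h(s)$ and $h_*(r)=\inf_{s\ge r}h(s)$. For $c>c_\phi$ put
$$\mu=\mu_c(\lambda)=2\lambda+\sup_{|u|\le\sqrt{c/\lambda}}\frac{\phi'(u)^2}{c+u\phi'(u)} .\tag{1.1}$$

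Convexity gives $0<c_\phi\le\phi(0)$ and $rh(r)=\max_{|u|\le r}|\phi'(u)|\ge|\phi'(0)|$.

**Definition 2.** The *critical step size* $\eta^*(\lambda)$ is the supremum of all $\eta$ with the following property: $E\|\alpha_{T+1}-\alpha_\lambda\|\to0$ for every problem and all steps $\eta_t\le\eta$ satisfying (0.2).

Thus $\eta^*(\lambda)=\infty$ means that [1, Theorem 1] holds without its boundedness hypothesis.

**Theorem 1.** *Let $\phi$ be admissible, $\lambda>0$ and $0<b<c_\phi<c$.*

1. *$\eta^*(\lambda)=\infty$ if and only if $\liminf_{r\to\infty}h(r)<\infty$.*
2. *In all cases $\eta^*(\lambda)\ge2/\mu_c(\lambda)$.*
3. *If $h(r)\to\infty$, then $\eta^*(\lambda)\le2/h_*(\sqrt{b/\lambda})$ for all sufficiently small $\lambda$.*

No Lipschitz condition on $\phi'$ is required. Theorem 1 is proved in Section 3, where we also compute the asymptotics of $\eta^*$ for the $q$-norm and exponential losses.

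For the rate of convergence, write
$$\Psi_a(\lambda,T)=\frac1\lambda\min\Big\{1,\frac{H(\sqrt{a/\lambda})}{\lambda T}\Big\}.$$

**Theorem 2.** *Let $\phi$ be admissible and $0<b<c_\phi<c$. There are $C,\lambda_0>0$, depending only on $\phi,b,c$, such that the following hold for $0<\lambda\le\lambda_0$ and $T\ge1$.*

1. *For every problem, the steps $\eta_t=1/(\mu+\lambda(t-1))$ give*
$$E\|\alpha_{T+1}-\alpha_\lambda\|^2\le\frac{2c\mu}{\lambda(\mu+\lambda T)}\le C\,\Psi_c(\lambda,T).$$
2. *For the linear kernel in a suitable dimension, every estimator $\hat\alpha$ based on $T$ examples satisfies*
$$\sup_\rho E\|\hat\alpha-\alpha_\lambda\|^2\ge C^{-1}\Psi_b(\lambda,T).$$

For $\phi(u)=(1-u)_+^q$ with $q\ge2$, the minimax error is therefore of exact order $\lambda^{-1}\min\{1,\lambda^{-q/2}/T\}$, and the unmodified recursion attains it. The noise constant of [1, Theorem 4] has order $\lambda^{-2(q-1)}$, while ours, $2c\mu$, has order $\lambda^{-(q-2)/2}$. For Lipschitz or smooth losses, part (1) recovers the known order. Theorem 2 is proved in Section 4.

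**Definition 3.** For $0<\beta\le1$, let $\mathcal P(\beta,A)$ be the class of problems satisfying (0.3), and put
$$\psi_\beta(T)=\begin{cases}(\log T/T)^{\beta},&\beta<1/2,\\ (\log T)^{3/2}\,T^{-1/2},&\beta=1/2,\\ T^{-1/2},&\beta>1/2.\end{cases}$$

**Theorem 3.** *There is an estimator $\hat\alpha$, which uses neither $\beta$ nor $A$, such that for $T\ge16$ and every problem in $\mathcal P(\beta,A)$,*
$$E\,R(\operatorname{sgn}f_{\hat\alpha})-R(f_c)\le C_\beta A\,\psi_\beta(T).$$
*Conversely, there are $A_\beta,C'_\beta>0$ such that for $A\ge A_\beta$ and large $T$, every learning rule has expected excess error at least $C_\beta'\psi_\beta(T)$ on some problem in $\mathcal P(\beta,A)$ with $m=T$.*

The exponent $\min\{\beta,1/2\}$ exceeds $\beta/(\beta+1)$ for every $0<\beta<1$. At $\beta=1/2$, the exponents of [1], of [6] and of Theorem 3 are $1/6$, $1/3$ and $1/2$.

It matters that the constants do not depend on $m$, because in a fixed finite dimension (0.3) forces $f_c$ to equal some $f_\alpha$ almost everywhere. The upper bound uses only inner products. It therefore also holds in the reproducing kernel Hilbert space setting of [2], with $\Phi(x)=K(\cdot,x)$.

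The estimator selects among the states that (0.1) could reach under different labellings of the inputs, and it takes exponential time. The next theorem shows that tuning one run is not enough.

**Theorem 4.** *Let $\phi(u)=(1-u)_+$, $0<\beta<1$ and $A\ge21$. There is $C>0$ such that for all large $T$ and all deterministic $\lambda,\eta_1,\dots,\eta_T\in[0,1]$, some problem in $\mathcal P(\beta,A)$ with $m=T$ satisfies*
$$E\,R(\operatorname{sgn}f_{\alpha_{T+1}})-R(f_c)\ge C\,T^{-\beta/(\beta+1)}(\log T)^{-2/(1-\beta)} .$$

Theorems 3 and 4 are proved in Section 5.

## 2 Bounding the Learning Sequence

Write $u_t=y_tf_{\alpha_t}(x_t)$ and $s_t=c+u_t\phi'(u_t)$, where $c>c_\phi$. Then $s_t>0$ and
$$(G_t,\alpha_t)=s_t-c+\lambda\|\alpha_t\|^2 .\tag{2.1}$$

**Lemma 1.** *If $\eta_t\mu\le2$ for all $t$, then $\|\alpha_t\|^2\le c/\lambda$ and $\|G_t\|^2\le\mu s_t$ for all $t$.*

**Proof.** Suppose $\|\alpha_t\|^2\le c/\lambda$, as is true for $t=1$. Then $|u_t|\le\sqrt{c/\lambda}$, and (1.1) gives
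$$\|G_t\|^2\le\phi'(u_t)^2+2\lambda(s_t-c)+\lambda^2\|\alpha_t\|^2\le\mu s_t-2\lambda c+\lambda^2\|\alpha_t\|^2 .$$
The right side is at most $\mu s_t$. Combining the displayed bound with (2.1), we get
$$\begin{aligned}\|\alpha_{t+1}\|^2&\le(1-\eta_t\lambda)^2\|\alpha_t\|^2+2c\eta_t(1-\eta_t\lambda)-\eta_t(2-\eta_t\mu)s_t\\&\le\frac c\lambda(1-\eta_t^2\lambda^2).\end{aligned}$$
The lemma follows by induction. ∎

**Lemma 2.** *If $\liminf_{r\to\infty}h(r)<\infty$ and $\eta_t\to0$, then $\{\alpha_t\}$ is bounded by a deterministic constant.*

**Proof.** Choose $B$ such that $h(r)\le B$ for arbitrarily large $r$. Choose $t_0$ such that $\eta_t\le\min\{1/(2\lambda),\lambda/(B+\lambda)^2\}$ for $t\ge t_0$. Since $\phi'$ is locally bounded, $\alpha_1,\dots,\alpha_{t_0}$ have a deterministic bound. Take $r$ above this bound with $h(r)\le B$ and $\lambda r^2\ge2c_\phi$.

If $t\ge t_0$ and $\|\alpha_t\|\le r$, then $\|G_t\|\le(B+\lambda)r$. Hence
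$$\|\alpha_{t+1}\|^2\le(1-2\eta_t\lambda)r^2+2\eta_tc_\phi+\eta_t^2(B+\lambda)^2r^2\le r^2 .\qquad∎$$

**Lemma 3.** *Let $h(r)\to\infty$. Suppose that $U>0$ and $0<\delta\le1$ satisfy $-\delta\phi'(\delta U)>\lambda U$. Then there are a problem with $m=1$ and steps $\eta_t\le2/h_*(U)$ satisfying (0.2) for which $E|\alpha_t|\to\infty$.*

**Proof.** We have $h_*(U)>0$, because $h(r)\ge|\phi'(0)|/r$ and $h(r)\to\infty$. Put $\eta=2/h_*(U)$. Let $y=1$, and draw $x$ uniformly from $\{\delta,1,-1\}$. We construct deterministic steps together with one sample path, whose iterates we denote by $a_t$.

Initially take $x_t=\delta$ and $\eta_t=\eta$. While $0\le a_t<U$,
$$a_{t+1}-a_t\ge\eta(-\delta\phi'(\delta U)-\lambda U)>0 .$$
So $a_t\ge U$ after finitely many steps.

From then on, choose $x_t=\pm1$ so that $u=a_tx_t$ satisfies $\phi'(u)/u=h(|a_t|)$, and put
$$\eta_t=\eta\max\Big\{\frac1t,\ \sqrt{h_*(U)/h_*(|a_t|)}\Big\}.$$
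Then $a_{t+1}=(1-\eta_t\lambda-\eta_th(|a_t|))a_t$. By induction $|a_t|\ge U$, $\eta_t\le\eta$, and
$$\frac{|a_{t+1}|}{|a_t|}\ge2\sqrt{h_*(|a_t|)/h_*(U)}-1+\eta_t\lambda\ge1+\eta_t\lambda .$$

Since $\eta_t\ge\eta/t$, we have $\sum\eta_t=\infty$, and so $|a_t|\to\infty$. It follows that $\eta_t\to0$ and $|a_{t+1}/a_t|\to\infty$. The first $T$ examples follow this path with probability at least $3^{-T}$. Therefore $E|\alpha_{T+1}|\ge3^{-T}|a_{T+1}|\to\infty$. ∎

## 3 General Convergence Results

Let $E_t$ denote expectation given $z_1,\dots,z_{t-1}$, and put $d_t=E\|\alpha_t-\alpha_\lambda\|^2$. The vector $E_tG_t$ is a subgradient of $F$ at $\alpha_t$, and $0$ is a subgradient at $\alpha_\lambda$. Strong convexity gives $(E_tG_t,\alpha_t-\alpha_\lambda)\ge\lambda\|\alpha_t-\alpha_\lambda\|^2$. Hence
$$d_{t+1}\le(1-2\eta_t\lambda)d_t+\eta_t^2E\|G_t\|^2 .\tag{3.1}$$

**Proof of Theorem 1.** Suppose first that $\{\alpha_t\}$ is uniformly bounded and that (0.2) holds. For each $\epsilon>0$ and all large $t$, (3.1) gives
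$$(d_{t+1}-\epsilon)_+\le(1-2\eta_t\lambda)(d_t-\epsilon)_+ .$$
Thus $d_t\to0$, as in [1]. Lemma 1 now proves (2), and Lemma 2 proves the "if" part of (1).

Next let $h(r)\to\infty$. For any $\lambda$, Lemma 3 applies with $\delta=1$ and small $U$. So $\eta^*(\lambda)<\infty$, which completes (1).

For (3), choose $v>0$ with $-v\phi'(v)>b$. If $\lambda\le b/v^2$, put $U=\sqrt{b/\lambda}$ and $\delta=v/U\le1$. Then $-\delta\phi'(\delta U)>b/U=\lambda U$, and Lemma 3 applies. ∎

The proof shows that $\alpha_\lambda$ is a limit in mean of points of the ball in Lemma 1. Consequently $\|\alpha_\lambda\|^2\le c/\lambda$.

**Corollary 1.** *Let $\lambda\to0$. For $\phi(u)=(1-u)_+^q$ with $q>2$,*
$$\eta^*(\lambda)\sim\frac2q\Big(\frac{\lambda}{(1-1/q)^{q-1}}\Big)^{(q-2)/2}.$$
*For $\phi(u)=e^{-u}$, we have $\log(1/\eta^*(\lambda))\sim(e\lambda)^{-1/2}$.*

**Proof.** In the first case $c_\phi=(1-1/q)^{q-1}$ and $h(r)=q(1+r)^{q-1}/r$. In the second case $c_\phi=1/e$ and $h(r)=e^r/r$. In both cases $h$ eventually increases to infinity. The quotient in (1.1) is bounded for $u\ge-1$, and it is at most $h(|u|)$ for $u\le-1$. For small $\lambda$, Theorem 1 therefore gives
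$$\frac2{h(\sqrt{c/\lambda})+2\lambda}\le\eta^*(\lambda)\le\frac2{h(\sqrt{b/\lambda})}.$$
Let $\lambda\to0$, and then let $b$ and $c$ tend to $c_\phi$. ∎

For these two losses, [1, Theorem 3] requires $\eta_t=O(\lambda^{q-2})$ and $\log(1/\eta_t)\ge(1+o(1))/\lambda$, respectively.

## 4 Convergence Rates

We control the noise term of (3.1) by the decrease that large gradients cause in $\|\alpha_t\|^2$.

**Lemma 4.** *If the steps are nonincreasing and $\eta_1\mu\le1$, then $L_t=d_t+\mu\eta_tE\|\alpha_t\|^2$ satisfies*
$$L_1=\|\alpha_\lambda\|^2,\qquad L_{t+1}\le(1-2\eta_t\lambda)L_t+2c\mu\eta_t^2 .$$

**Proof.** By Lemma 1, (3.1) and (2.1),
$$d_{t+1}\le(1-2\eta_t\lambda)d_t+\mu\eta_t^2Es_t,$$
$$E\|\alpha_{t+1}\|^2\le(1-2\eta_t\lambda)E\|\alpha_t\|^2+2c\eta_t-\eta_tEs_t .$$
Add $\mu\eta_t$ times the second inequality to the first. The terms in $Es_t$ cancel, and $\eta_{t+1}\le\eta_t$ gives the claim. ∎

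**Proof of Theorem 2 (1).** We show that $L_t\le2c\mu\eta_t/\lambda$. This holds for $t=1$, since $L_1\le c/\lambda$. If it holds for $t$, then $2\eta_t\lambda\le1$ and Lemma 4 give
$$L_{t+1}\le\frac{2c\mu}\lambda\,\eta_t(1-\eta_t\lambda)\le\frac{2c\mu}\lambda\,\frac{\eta_t}{1+\eta_t\lambda}=\frac{2c\mu}{\lambda}\,\eta_{t+1}.$$
This proves the first inequality.

For the second, note that
$$c+u\phi'(u)\ge\min\{1,c/c_\phi-1\}\,|u\phi'(u)| .$$
So for $|u|\ge1$ the quotient in (1.1) is at most a constant times $h(|u|)$. For $|u|\le1$ it is at most $h(1)^2/(c-c_\phi)$. Since $H\ge h(1)>0$, it follows that $\mu\le C_1H(\sqrt{c/\lambda})$ for $\lambda\le c$, with $C_1$ depending only on $\phi$ and $c$. ∎

**Proof of Theorem 2 (2).** Choose $v>0$ and $\omega>1$ with $-v\phi'(v)=\omega^2b$. Put $U_0=\max\{1,v,c_\phi/|\phi'(0)|\}$ and $r=\sqrt{b/\lambda}$, and let $\lambda$ be so small that $r\ge U_0$.

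Since $sh(s)$ is nondecreasing, some $U\in[U_0,r]$ satisfies $h(U)\ge H(r)/(2U_0)$. Choose $\sigma=\pm1$ with $\sigma\phi'(\sigma U)=Uh(U)$, and set
$$m=\lfloor r^2/U^2\rfloor,\qquad\delta=\frac v{\omega U}<1,\qquad p_0=\frac{c_\phi}{U^2h(U)}\le1 .$$
Then $b/2\le m\lambda U^2\le b$.

Given $p_1,\dots,p_m\in[0,1]$, define $\rho$ as follows. Let $y=1$ and draw $j$ uniformly from $\{1,\dots,m\}$. Put $x=\sigma e_j$ with probability $p_j$, and $x=\delta e_j$ otherwise. The $j$th coordinate of $\alpha_\lambda$ is then $a(p_j)$, where $a(p)$ minimizes
$$(1-p)\phi(\delta a)+p\phi(\sigma a)+m\lambda a^2/2 .$$

For $p=0$ this function has the subgradient $\delta\phi'(v)+m\lambda\omega U\le0$ at $a=\omega U$. So $a(0)\ge\omega U$. For $p=p_0$ it has at $a=U$ the subgradient
$$(1-p_0)\delta\phi'(\delta U)+p_0Uh(U)+m\lambda U>-\frac{c_\phi}U+\frac{c_\phi}U=0 .$$
So $a(p_0)\le U$.

Put $\vartheta=\arcsin\sqrt{p_0}\le2\sqrt{p_0}$ and $n=\lceil\vartheta\sqrt{T/m}\,\rceil$. Among the numbers $\sin^2(i\vartheta/n)$, $0\le i\le n$, there are neighbours $p,p'$ with
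$$\Delta:=|a(p)-a(p')|\ge(\omega-1)U/n .$$

Draw $(p_1,\dots,p_m)$ uniformly from $\{p,p'\}^m$. Two such distributions that differ in one coordinate have Hellinger affinity
$$1-\frac{1-\cos(\vartheta/n)}m\ge1-\frac1{2T}.$$
Their $T$-fold products $P,P'$ thus have affinity at least $1/2$. By Le Cam's inequality [16],
$$\int\min(dP,dP')\ge\frac12\Big(\int\sqrt{dP\,dP'}\Big)^2\ge\frac18 .$$

For every real $a$ we have $(a-a(p))^2+(a-a(p'))^2\ge\Delta^2/2$. So each coordinate contributes at least $\Delta^2/32$ to the average error of any estimator. The total is at least
$$\frac{m\Delta^2}{32}\ge\frac{(\omega-1)^2b}{64\lambda n^2}.$$
Finally, $n^2\le4\max\{1,4p_0T/m\}$ and $p_0/m\le4U_0c_\phi\lambda/(bH(r))$. These estimates give the stated bound. ∎

## 5 Error Bounds and Learning Rates

In this section $\phi$ is the hinge loss, so (0.1) reads
$$\alpha_{t+1}=(1-\eta_t\lambda)\alpha_t+\eta_ty_t\Phi(x_t)\,\mathbf 1\{y_tf_{\alpha_t}(x_t)\le1\}.\tag{5.1}$$
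Call step $t$ *active* if the indicator equals one.

**Lemma 5.** *Run (5.1) with $\lambda=0$, $\eta_t=1$ and the labels $f_c(x_t)$. Let $M_N$ be the number of active steps among the first $N$. Then*
$$\frac1N\sum_{t=1}^NE\,\rho_X\{\operatorname{sgn}f_{\alpha_t}\ne f_c\}\le\frac{EM_N}N\le4D_1(1/N).$$

**Proof.** Every mistake is an active step, and $x_t$ is independent of $\alpha_t$. This gives the first inequality. At an active step, for any $\alpha$,
$$\|\alpha_{t+1}-2\alpha\|^2-\|\alpha_t-2\alpha\|^2\le3-4f_c(x_t)f_\alpha(x_t)\le-1+4|f_\alpha(x_t)-f_c(x_t)| .$$
Summing gives $M_N\le4\|\alpha\|^2+4\sum_{t\le N}|f_\alpha(x_t)-f_c(x_t)|$. Take expectations and minimize over $\alpha$. ∎

The labels $f_c(x_t)$ are unknown. However, every state of this run is a combination of the $\Phi(x_t)$ with coefficients $0,\pm1$. We search through such combinations at all dyadic lengths, and we penalize disagreement between consecutive lengths.

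Let $T\ge16$ and $n=\lfloor T/2\rfloor$. Let $J$ be the largest integer with $J2^J\le n/4$, and put
$$a_k=\sqrt{k2^k/n}\qquad(1\le k\le J).$$
Then $a_k\le1/2$. Also $a_J\ge1/4$, since $4J2^J\ge(J+1)2^{J+1}>n/4$.

For $\sigma\in S_k=\{-1,0,1\}^{2^k}$, let $|\sigma|$ be the number of nonzero entries, and put
$$\alpha(\sigma)=\sum_{t\le2^k}\sigma_t\Phi(x_t),\qquad g_\sigma=\operatorname{sgn}f_{\alpha(\sigma)} .$$
Let $S_0=\{0\}$ and $\sigma^0=0$, so that $g_0\equiv1$. On the last $n$ examples, let $\hat R(g)$ be the error frequency of $g$, and let $\hat d(g,g')$ be the frequency of $g\ne g'$. Define
$$\pi_k(\sigma,\sigma')=a_k\big[\hat d(g_\sigma,g_{\sigma'})+2^{1-k}(|\sigma|+|\sigma'|)\big].$$

Choose $(\hat\sigma^1,\dots,\hat\sigma^J)\in S_1\times\dots\times S_J$ to minimize
$$Q(\sigma^1,\dots,\sigma^J)=\hat R(g_{\sigma^J})+\sum_{k=1}^J\pi_k(\sigma^k,\sigma^{k-1}),$$
breaking ties in a fixed order. The estimator is $\hat\alpha=\alpha(\hat\sigma^J)$.

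**Lemma 6.** *For every problem,*
$$E\,R(\operatorname{sgn}f_{\hat\alpha})-R(f_c)\le46\sum_{k=1}^J\sqrt{\frac{k2^k}n}\;D_1(2^{-k}).$$

**Proof.** Write $\epsilon_k=D_1(2^{-k})$. Then $\epsilon_{k-1}\le2\epsilon_k$. Since $|f_\alpha|\le\|\alpha\|$, for $k\ge1$ we also have
$$\epsilon_k\ge\min_{r\ge0}\{(1-r)_++2^{-k}r^2\}=2^{-k}.$$

We first compare $R$ with $Q$. Condition on $x_1,\dots,x_{2^J}$, which are independent of the last $n$ examples. Put
$$W_k=\max_{\sigma\in S_k,\ \sigma'\in S_{k-1}}\big\{(R-\hat R)(g_\sigma)-(R-\hat R)(g_{\sigma'})-\pi_k(\sigma,\sigma')\big\}.$$
For a fixed pair, let $\xi=\mathbf 1\{g_\sigma(x)\ne y\}-\mathbf 1\{g_{\sigma'}(x)\ne y\}$. Then $\xi^2=\mathbf 1\{g_\sigma(x)\ne g_{\sigma'}(x)\}$. The inequality $e^{-u-u^2}\le1-u$ for $|u|\le1/2$ gives
$$E\exp\{a_k(E\xi-\xi)-a_k^2\xi^2\}\le e^{a_kE\xi}(1-a_kE\xi)\le1 .$$

Multiply over the $n$ examples and sum over the pairs. Since $na_k^22^{1-k}=2k$,
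$$Ee^{na_kW_k}\le\sum_{\sigma,\sigma'}e^{-2k(|\sigma|+|\sigma'|)}\le(1+2e^{-2k})^{2^{k+1}}\le e^2 .$$
By Jensen's inequality, $EW_k\le2/(na_k)\le2a_k\epsilon_k$. Telescoping over $k$ gives
$$R(g_{\hat\sigma^J})\le\min Q+(R-\hat R)(g_0)+\sum_kW_k .$$
The middle term has mean zero, so
$$E\,R(g_{\hat\sigma^J})\le E\min Q+2\sum_ka_k\epsilon_k .\tag{5.2}$$

We next bound $\min Q$ using the run of Lemma 5. For $0\le k\le J$, let $\tau_k$ be uniform on $\{1,\dots,2^k\}$ and independent of the sample. Put $\sigma^k_t=f_c(x_t)$ if $t<\tau_k$ and step $t$ is active, and put $\sigma^k_t=0$ otherwise. Then $\alpha(\sigma^k)=\alpha_{\tau_k}$ and $\sigma^0=0$.

By Lemma 5, $E\rho_X\{g_{\sigma^k}\ne f_c\}\le4\epsilon_k$. For $k\ge1$ it follows that
$$E\hat d(g_{\sigma^k},g_{\sigma^{k-1}})\le12\epsilon_k,\qquad 2^{1-k}E(|\sigma^k|+|\sigma^{k-1}|)\le2^{2-k}EM_{2^k}\le16\epsilon_k .$$
Moreover, $E\hat R(g_{\sigma^J})-R(f_c)\le4\epsilon_J\le16a_J\epsilon_J$. Therefore $E\min Q\le R(f_c)+44\sum_ka_k\epsilon_k$. Inserting this in (5.2) proves the lemma. ∎

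**Proof of Theorem 3.** We have $2^J\asymp T/\log T$. Hence, for any fixed $k_0\ge1$ and all $T$ with $J\ge k_0$,
$$\sum_{k=k_0}^J2^{-k\beta}\sqrt{k2^k/T}\asymp\psi_\beta(T),\tag{5.3}$$
with constants depending on $\beta$ and $k_0$. The upper bound follows from Lemma 6.

For the lower bound, put $N_k=\lfloor2^{k(1-\beta)}\rfloor$ and $\ell_k=\lfloor2^{k\beta/2}\rfloor$. Fix $k_0$ with $\ell_{k_0}\ge4$ and $\sum_{k\ge k_0}2^{-k\beta/2}\le1$. We use the levels $k_0\le k\le J$ if $\beta<1$, and only the level $k_0$ if $\beta=1$.

Level $k$ consists of $N_k$ groups of $\ell_k$ points, and each of these points has mass $2^{-k}$. Each point has the form $(e_0+e_i)/\sqrt2$, with its own basis vector $e_i$. The total mass is at most one. The remaining mass is placed at $e_0/\sqrt2$, with label $1$. At most $1+2^J\le T$ coordinates are needed.

Mark one point in each group, uniformly and independently. At level $k$, let $f_\rho=-\gamma_k$ on the marked points and $f_\rho=\gamma_k$ on the others, where
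$$\gamma_k=\sqrt{\frac{2^k\log\ell_k}{24T}}\le\frac12 .$$

To verify (0.3) for $s\le1$, take $\alpha=\sqrt2e_0-2\sqrt2\sum e_i$, where the sum runs over the marked points of mass at least $s$. This gives
$$D_1(s)\le2s+8\sum_kN_k\min\{s,2^{-k}\}\le A_\beta s^\beta$$
for a suitable $A_\beta\ge1$. For $s>1$ we use $D_1(s)\le1$.

Fix a group at level $k$ and condition on all other marks. For two positions of its mark, the Kullback–Leibler divergence between the laws of the sample is
$$2T2^{-k}\gamma_k\log\frac{1+\gamma_k}{1-\gamma_k}\le6T2^{-k}\gamma_k^2=\tfrac14\log\ell_k .$$
Fano's inequality [16] states that, among $\ell$ laws with pairwise divergences at most $d$, every test errs with average probability at least $1-(d+\log2)/\log\ell$. Here this probability is at least $1/4$.

A classifier that agrees with $f_c$ on the group identifies the mark. Any other classifier incurs excess error at least $2^{-k}\gamma_k$ on that group. So the average excess error is at least $\frac14\sum_kN_k2^{-k}\gamma_k$. For $\beta<1$ this has order $\psi_\beta(T)$, by (5.3) and $\log\ell_k\asymp k$. For $\beta=1$ its single term has order $T^{-1/2}$. ∎

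**Proof of Theorem 4.** Put $S=\min\{\sum_{t\le T}\eta_t,1/\lambda\}$ and $S_0=T^{1/(\beta+1)}$. In both cases below, mass $1-p$ is placed, with label $1$, at a basis vector $e_*$ orthogonal to all other points. These examples affect the other coordinates only through the factors $1-\eta_t\lambda$. All estimates are for large $T$.

*Case 1: $S\le S_0$.* Let $p=(4S_0)^{-\beta}$ and $\delta^2=(4S_0)^{\beta-1}$. Give mass $p/2$ to $x'=-\delta e_1/2$, with label $-1$. Give mass $p/2$ to $x''=\delta(e_2-e_1)/2$, with label $1$. The vector $(2e_1+4e_2)/\delta$ fits both labels exactly, so
$$D_1(s)\le\min\{1,s\}+\min\{p,20s/\delta^2\}\le21s^\beta .$$

Let $n'_t=\sum_{i<t}\mathbf 1\{x_i=x'\}\,\eta_i\prod_{i<j<t}(1-\eta_j\lambda)$, and define $n''_t$ in the same way for $x''$. The weights sum to at most $S$. So $n'_t+n''_t$ is a sum of independent variables in $[0,1]$, with mean at most $pS\le1/(4\delta^2)$. By Chernoff's bound, $\delta^2(n'_t+n''_t)\le1$ for all $t\le T+1$, except with probability at most $Te^{-1/(2\delta^2)}=o(1)$.

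On this event, induction shows that the margins at $x'$ and $x''$ are
$$\delta^2(n'_t-n''_t)/4\qquad\text{and}\qquad\delta^2(2n''_t-n'_t)/4,$$
and that every visit to these points is active. By symmetry, $n'_{T+1}\le n''_{T+1}$ with probability at least $1/2$. When both events occur, $x'$ is misclassified. The expected excess error is thus at least $(1/4-o(1))p$, which has order $T^{-\beta/(\beta+1)}$.

*Case 2: $S>S_0$.* Let $\delta=1/\log T$, $p=\delta^{2\beta/(1-\beta)}$ and $\theta_t=\delta^2\eta_t$. Let $I$ be the shortest final segment of $\{1,\dots,T\}$ with $\sum_I\eta_t\ge S_0/200$. Then $\sum_I\eta_t\le S_0/100$ and $\lambda\sum_I\eta_t\le0.01$. Put
$$\Theta=\sum_I\theta_t,\qquad V=\sum_I\theta_t^2,\qquad N=\lceil pV\rceil,\qquad w=\frac p{10N},\qquad\gamma=\frac\Theta T .$$
Since $V\ge\Theta^2/T$ and $\beta<1$, we have $pV\to\infty$. Consequently $wV\to0.1$ and $w\gamma\Theta\le wV\le0.1$. Also $N+2\le T$.

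Give mass $0.9p$ to $x^0=\delta e_0$, with $f_\rho(x^0)=1/2$. Give mass $w$ to each $x^i=\delta(e_0+e_i)$, $1\le i\le N$, with $f_\rho(x^i)=\gamma$. Then $f_c\equiv1$, and
$$D_1(s)\le\min\{1,s\}+\min\{p,s/\delta^2\}\le2s^\beta .$$

We first control $B_t=f_{\alpha_t}(x^0)$. By (5.1),
$$B_{t+1}=(1-\eta_t\lambda)B_t+\theta_t\chi_t,\qquad\chi_t\in\{0,\pm1\},\qquad E_t\chi_t^2\le p .$$
If $B_t\le1$, then $E_t\chi_t\ge0.45p-0.1p=0.35p$. If $B_t>1$, then $E_t\chi_t\le-0.225p+0.1p=-0.125p$.

With $u=0.1/\delta^2$ we have
$$E_te^{\pm u\theta_t(\chi_t-E_t\chi_t)}\le e^{u^2\theta_t^2p}\le e^{0.1up\theta_t}.$$
So, outside an event of probability at most $2T^2e^{-0.05u}=o(1)$, every interval of times satisfies
$$\Big|\sum\theta_t(\chi_t-E_t\chi_t)\Big|\le0.05+0.1p\sum\theta_t .\tag{5.4}$$

Assume (5.4), and note that $\eta_t\lambda\le0.05p\theta_t$ because $\lambda<1/S_0$. Over an interval on which $B_t>1$, the total increment is at most $0.05$. Over an interval on which $B_t\le1$, it is at least $0.2p\sum\theta_t-0.05$. A step crossing the level $1$ lands within $\delta^2+\lambda=o(1)$ of it. The sum of $p\theta_t$ over the times before $I$ tends to infinity, so the level $1$ is crossed before $I$. Hence
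$$-0.1\le B_t\le1.1\quad(t\le T+1),\qquad B_t\ge0.9\quad(t\in I).$$

Now fix $i$ and write $f_{\alpha_t}(x^i)=B_t+v_t$. A positive label at $x^i$ is active only if $v_t\le1-B_t$. So $v_t\le1.2$ for all $t$. If $t\in I$ and $v_t\ge-1.9$, then a negative label at $x^i$ is active, and therefore
$$v_{t+1}\le v_t+1.9\eta_t\lambda+w\gamma\theta_t+\zeta_t,\qquad\zeta_t=\theta_t\big(y_t\mathbf 1\{x_t=x^i\}-w\gamma\big).\tag{5.5}$$
The two deterministic terms sum to at most $0.12$ over $I$.

The variables $\zeta_t$, $t\in I$, are independent and centred. They are bounded by $2\delta^2\to0$, and their total variance tends to $0.1$. Under these conditions the invariance principle [17] states that their polygonal partial sums, timed by variance, converge weakly to Brownian motion on $[0,0.1]$. This holds along any sequence of parameter choices, and Wiener measure has full support. So, with probability at least an absolute constant $c_0>0$, we have $\sum_I\zeta_t<-4$ while the sum over every subinterval of $I$ is below $0.3$.

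Assume this event as well as (5.4). If $v_t\ge-1.9$ throughout $I$, then (5.5) gives $v_{T+1}\le1.2+0.12-4$. Otherwise, apply (5.5) after the last $t\in I$ with $v_t<-1.9$. This gives $v_{T+1}\le-1.9+\delta^2+0.12+0.3$.

In both cases $v_{T+1}<-1.1$, so $x^i$ is misclassified. The expected excess error is therefore at least
$$(c_0-o(1))Nw\gamma\ge(c_0-o(1))\frac{p\delta^2S_0}{2000\,T}.$$
Since $p\delta^2=(\log T)^{-2/(1-\beta)}$ and $S_0/T=T^{-\beta/(\beta+1)}$, the theorem follows. ∎

## 6 Conclusion

The boundedness hypothesis in the convergence theorem of [1] can be dropped exactly when $\liminf_{r\to\infty}h(r)<\infty$. For the other losses, our bounds on the critical step size are governed by the loss at the radius $\sqrt{c_\phi/\lambda}$. The same radius governs the minimax error of estimating $\alpha_\lambda$.

Under the approximation condition (0.3), the minimax learning rate is $\psi_\beta(T)$. For $0<\beta<1$ this is polynomially faster than any single hinge loss run with parameters in $[0,1]$. Our rule attaining it takes exponential time, and we do not know whether a polynomial-time rule can attain it.

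## References

[1] TIAN M D, SHENG B H. Convergence analysis of coefficient regularized classification online algorithms.

[2] YING Y M, ZHOU D X. Online regularized classification algorithms[J]. IEEE Trans Inform Theory, 2006, 52: 4775-4788.

[3] RAKHLIN A, SHAMIR O, SRIDHARAN K. Making gradient descent optimal for strongly convex stochastic optimization[C]. ICML, 2012.

[4] LEI Y W, ZHOU D X. Convergence of online mirror descent[J]. Appl Comput Harmon Anal, 2020, 48: 343-373.

[5] ASI H, DUCHI J C. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity[J]. SIAM J Optim, 2019, 29: 2257-2290.

[6] LIN J H, ZHOU D X. Online learning algorithms can converge comparably fast as batch learning[J]. IEEE Trans Neural Netw Learn Syst, 2018, 29: 2367-2378.

[7] STEINWART I, CHRISTMANN A. Support Vector Machines[M]. New York: Springer, 2008.

[8] BERETTA G, CESARI T, COLOMBONI R, PAUDICE A. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.

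[9] DE FEO F. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.

[10] SHALEV-SHWARTZ S, SINGER Y, SREBRO N, COTTER A. Pegasos: primal estimated sub-gradient solver for SVM[J]. Math Program, 2011, 127: 3-30.

[11] HUTZENTHALER M, JENTZEN A, KLOEDEN P E. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients[J]. Proc R Soc A, 2011, 467: 1563-1576.

[12] FREUND Y, SCHAPIRE R E. Large margin classification using the perceptron algorithm[J]. Mach Learn, 1999, 37: 277-296.

[13] BEN-DAVID S, PÁL D, SHALEV-SHWARTZ S. Agnostic online learning[C]. COLT, 2009.

[14] AUDIBERT J Y, BOUSQUET O. Combining PAC-Bayesian and generic chaining bounds[J]. J Mach Learn Res, 2007, 8: 863-889.

[15] MAMMEN E, TSYBAKOV A B. Smooth discrimination analysis[J]. Ann Stat, 1999, 27: 1808-1829.

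[16] TSYBAKOV A B. Introduction to Nonparametric Estimation[M]. New York: Springer, 2009.

[17] PROKHOROV Y V. Convergence of random processes and limit theorems in probability theory[J]. Theory Probab Appl, 1956, 1: 157-214.
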